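# Entanglement-Assisted Quantum Data Compression with Classical and Quantum Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanian and Winter showed that side information at the encoder lowers the entanglement-assisted compression rate of a pure-state source. We ask how far the rate can be lowered by the best side information of a given size. A helper who knows which states were emitted sends advice at rate $R$ to an otherwise blind encoder, coding over the whole block. For every memoryless source of finitely many pure states we find the optimal tradeoff between advice, qubits and ebits, and prove an exponential strong converse. Classical advice saves exactly half the distillable common randomness function of Devetak and Winter. If the helper also shares entanglement with the encoder, the same single-letter formula holds with a quantum auxiliary system, whose dimension we do not bound. The two kinds of advice can differ exponentially. For an explicit source in dimension $d\ge1024$, saving half a qubit per signal takes at least $d/(128\ln d)$ bits of classical advice, whereas $\log d$ qubits of advice suffice.

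## I. Quantum sources with advice

A source in the sense of Schumacher [1] is an ensemble $\{p(x),\psi_x\}_{x\in\mathcal X}$ of pure states $\psi_x=|\psi_x\rangle\langle\psi_x|$ on a space $A$. We assume that $\mathcal X$ and $d=|A|$ are finite and that $p(x)>0$. The average state is $\rho$, and $S(A)=S(\rho)$.

Khanian and Winter [2] gave the encoder, Alice, a further pure state $\sigma_x^C$ with each signal, which she must preserve. She shares entanglement with the decoder, Bob. The optimal quantum rate is then $\frac12(S(A)+S(A|CY))$, where $Y$ labels the mutually orthogonal components of the ensemble. This interpolates between blind compression, at rate $S(A)-\frac12S(Y)$, and visible compression, at rate $\frac12S(A)$.

Here the side information is part of the code. A helper knows $x^n$ and may give Alice any advice about it, subject only to a rate constraint. The helper cannot talk to Bob. We determine what each point between blind and visible compression costs.

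Later work on the model of [2] treats mixed states [3], distortion [4] and channel simulation [5], with any side information being memoryless and given in advance. Kuroiwa [6] proved an exponential strong converse for entanglement-assisted blind compression, which covers our problem when there is no advice. Hsieh and Watanabe [7] studied a helper who talks to the decoder. The functions in our answer have appeared before: the classical one in common randomness distillation [8], and the quantum one as a reparametrised information bottleneck [9]. To our knowledge, their optimality for compression with advice is new.

The main difficulty is the converse for classical advice. The converse in [2] uses continuity for one fixed ensemble, in the spirit of [10]. Advice produces a new ensemble at every block length, and for such ensembles a small disturbance can release information that is not classical. For instance, a complete copy of $\psi_x$ can be removed from the state $L^{-1/2}\bigoplus_{l=1}^L|\psi_x\rangle^{\otimes l}$ at a fidelity loss of $O(1/L)$. We have to show that effects of this kind do not improve the rate.

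**Further notation.** Logarithms are binary, except for $\ln$. We write $\psi_{x^n}=\psi_{x_1}\otimes\cdots\otimes\psi_{x_n}$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We use the Alicki–Fannes–Winter inequality [11]: if $\frac12\|\tau-\xi\|_1\le t\le1$, then
$$|S(B|W)_\tau-S(B|W)_\xi|\le2t\log|B|+g(t),\tag{1}$$
where $g(t)=(1+t)\,h\big(\tfrac t{1+t}\big)$ and $h$ is the binary entropy. The bound does not involve $|W|$.

## II. Compression assisted by entanglement and advice

Alice receives $\psi_{x^n}$ together with an advice register $J$ in a state $\eta_{x^n}$. All systems are finite-dimensional. We distinguish two kinds of advice of rate $R$.

* **Classical advice.** The register holds the value of a function of $x^n$ that takes at most $2^{nR}$ values.
* **Quantum advice.** The helper and Alice share an arbitrary entangled state. The helper makes a measurement depending on $x^n$ and sends one of at most $2^{nR}$ messages. The register $J$ consists of the message and Alice's share.

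In both cases there is a state $\eta$, independent of $x^n$, with
$$\eta_{x^n}\le2^{nR}\eta.\tag{2}$$
Indeed, one can take the uniform message tensored with Alice's initial marginal. Inequality (2) also holds if the helper simply sends an arbitrary state of $nR$ qubits. Our lower bounds for quantum advice use only (2), so they cover that case too.

Alice and Bob share a maximally entangled state on $A_0B_0$, independent of everything else. Alice applies a channel $\mathcal C:A^nJA_0\to M$ and sends $M$. Bob applies a channel $\mathcal D:MB_0\to\hat A^n$, where $\hat A\cong A$. The quantum and entanglement rates are $Q=\frac1n\log|M|$ and $E=\frac1n\log|B_0|$. If $\Lambda:A^nJ\to\hat A^n$ is the overall channel, the fidelity of the code is
$$F=\sum_{x^n}p(x^n)\,\langle\psi_{x^n}|\Lambda(\psi_{x^n}\otimes\eta_{x^n})|\psi_{x^n}\rangle .$$
The average root fidelity, as used in [2], lies between $F$ and $\sqrt F$. Alice need not preserve the advice.

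A triple $(R,Q,E)$ of nonnegative numbers is *achievable* if there are codes with $F\to1$ whose rates are asymptotically at most $R$, $Q$ and $E$.

**Remark 1.** Since $F$ is linear in the code, shared randomness does not help: it can be fixed to its best value.

## III. Optimal quantum rate

We first allow Alice and Bob unlimited entanglement.

**Definition 2.** An *auxiliary system* $U$ is a family of states $u_x$ on a finite-dimensional space. It is *classical* if the $u_x$ commute. Its entropies refer to the state
$$\omega^{XAU}=\sum_xp(x)|x\rangle\langle x|\otimes\psi_x\otimes u_x .$$
Let $\mathcal R_q$ be the closure of the set of pairs $(R,Q)$ such that, for some $U$,
$$R\ge I(X:U|A),\qquad Q\ge\tfrac12\big(S(A)+S(A|U)\big).$$
Define $\mathcal R_c$ in the same way with classical $U$. Let $Q_q(R)$ and $Q_c(R)$ be the least values of $Q$ in these regions at a given $R$.

Note that $I(X:U|A)=I(X:U)-I(A:U)$. In the classical case the Fenchel–Carathéodory theorem allows $|U|\le|\mathcal X|+1$, so the closure is unnecessary, and
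$$Q_c(R)=S(A)-\tfrac12\mathsf D(R),\qquad \mathsf D(R)=\max_{U\text{ classical}}\{I(A:U):I(X:U|A)\le R\}.$$
Here $\mathsf D$ is the distillable common randomness function of [8].

**Theorem 3.** *With unlimited entanglement between Alice and Bob, the optimal quantum rate is $Q_c(R)$ for classical advice of rate $R$, and $Q_q(R)$ for quantum advice of rate $R$.*

*In either case, if $Q$ is below the optimal rate, there is $c>0$ such that for all large $n$ every code with rates at most $R$ and $Q$ has $F\le2^{-cn}$.*

*Proof of achievability.* We use quantum state redistribution [12]. For many copies of a pure state, it moves a system $T$ from sender to receiver with vanishing error at $\frac12I(T:\mathrm{Ref}|B)$ qubits per copy. Here $B$ is the receiver's side information and $\mathrm{Ref}$ is the inaccessible reference. If $B$ is trivial and the sender retains $C$, it consumes $\frac12I(T:C)$ ebits per copy.

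Fix $U$. The helper first supplies Alice with $U^n$, so that the state of $X^nA^nU^n$ is within $o(1)$ of $\omega^{\otimes n}$ in trace norm.

For classical $U$, this is exactly channel simulation with quantum side information. Luo and Devetak [13] achieve it with shared randomness at any classical rate above $I(X:U)-I(A:U)$.

For quantum $U$, the helper prepares purifications $|u_x\rangle^{UU'}$. Consider the state
$$\sum_x\sqrt{p(x)}\,|x\rangle^X|x\rangle^{X'}|\psi_x\rangle^A|u_x\rangle^{UU'},$$
in which the helper holds $X'UU'$ and $X$ is the reference. Redistribution moves $U$ to Alice at $\frac12I(X:U|A)$ qubits per copy. By teleportation, this is quantum advice of rate $I(X:U|A)$.

In both cases Alice then redistributes $A$ to Bob while retaining $U$, as in [2]. The reference is now a system purifying $\omega^{AU}$, which we take to include $X$. The rates are
$$Q_U=\tfrac12\big(S(A)+S(A|U)\big),\qquad E_U=\tfrac12I(A:U)=S(A)-Q_U.\tag{3}$$
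The errors of the two steps add in trace norm, so $F\to1$. Remark 1 removes the shared randomness, and a diagonal argument gives the closure. ∎

The converse rests on four lemmas. Its idea is that classical advice can be reused. We may therefore run the code $k$ times on the same signal, producing $k$ copies of its environment at no further cost in advice. Measuring some of the copies then gives a classical variable that is as useful as one quantum copy.

**Lemma 4.** *Let $G$ be a linear map into $B\otimes W$ with $\mathrm{Tr}_BGG^\dagger\le\lambda\mathbb 1$. If $\zeta\ge0$ and $\tau=G\zeta G^\dagger$ is a state, then $S(B|W)_\tau\le\log(\lambda\,\mathrm{Tr}\,\zeta)$.*

*Proof.* Projecting $W$ onto the support of $\tau^W$, we may assume that $\tau^W$ is invertible. Let $T=GG^\dagger+t\mathbb 1$ with $t>0$. Since $G^\dagger T^{-1}G\le\mathbb 1$, Jensen's inequality gives
$$-\mathrm{Tr}\,\tau\log T\le\log\mathrm{Tr}\,\tau T^{-1}\le\log\mathrm{Tr}\,\zeta .$$
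The Gibbs variational principle and the Golden–Thompson inequality give
$$S(\tau)+\mathrm{Tr}\,\tau(\log T+\log\tau^W)\le\log\mathrm{Tr}\,T(\mathbb 1\otimes\tau^W)\le\log(\lambda+t|B|).$$
Add the two inequalities and let $t\to0$. ∎

The next lemma carries out the repetition, even for codes of very small fidelity. Between two runs we restore the signal by an operator of low weight. This is the local reversibility of Kuwahara, Arad, Amico and Vedral [14]; see [15] for blowing-up arguments in channel coding. Conditioning the source on a set of good sequences is the change of measure method [16].

We need the following polynomial, due to Buhrman, Cleve, de Wolf and Zalka [17]. For $2^{-n}\le\epsilon\le\frac12$ there is a real polynomial $q$ of degree $O(\sqrt{n\log(1/\epsilon)})$ with
$$|q(0)-1|\le\epsilon,\qquad|q(j)|\le\epsilon\quad(j=1,\dots,n).\tag{4}$$

**Lemma 5.** *Fix $k\ge1$. Consider codes, for infinitely many $n$, with $F\ge2^{-o(n)}$ and $|M|\le2^{nQ}$. Suppose that for some state $\eta$ on $J^k$, independent of $x^n$,*
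$$\eta_{x^n}^{\otimes k}\le2^{nR}\eta .\tag{5}$$
*Then there are distributions $\mu$ on $\mathcal X^n$ with $D(\mu\|p^n)=o(n)$, and states $\theta_{x^n}$ on a system $W$, such that*
$$\tau=\sum_{x^n}\mu(x^n)|x^n\rangle\langle x^n|\otimes\psi_{x^n}\otimes\theta_{x^n}^{\otimes k}$$
*satisfies, with $W^k=W_1\cdots W_k$,*
$$S(A^n|W_1)_\tau\le n(2Q-S(\rho))+o(n),\tag{6}$$
$$I(X^n:A^nW^k)_\tau\le n(S(\rho)+R)+o(n).\tag{7}$$

*Proof.* In this proof we write $x$ for $x^n$ and $S$ for $S(\rho)$, and we identify $\hat A$ with $A$. Put $\epsilon=(F/n)^{4k}=2^{-o(n)}$.

Hoeffding's inequality for the spectrum of $\rho^{\otimes n}$ gives $\Delta=o(n)$ with two properties:

* Some projector $\Pi_0$ of rank at most $2^{nS+\Delta}$ has $\mathrm{Tr}\,\rho^{\otimes n}\Pi_0\ge1-\epsilon$.
* Every projector of rank at most $2^{nS-\Delta}$ has expectation at most $\epsilon$ in $\rho^{\otimes n}$.

*Step 1: the size of the message.* Every positive operator satisfies $\xi^{MB}\le|M|\,\mathbb 1^M\otimes\xi^B$. Apply this just before decoding, with half of an unnormalised maximally entangled state as the input. Since $B_0$ is maximally mixed and independent of the other half, the Choi operator of $\Lambda$ is at most $\mathbb 1\otimes\Omega$, where
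$$\Omega=|M|\,\mathcal D\big(\mathbb 1^M\otimes\mathbb 1^{B_0}/|B_0|\big),\qquad\mathrm{Tr}\,\Omega=|M|^2 .$$

Let $\lambda=|M|^22^{-nS+\Delta}$, and let $\Pi$ project onto the eigenvalues of $\Omega$ that are at most $\lambda$. Then $\mathbb 1-\Pi$ has rank at most $2^{nS-\Delta}$.

Take a Stinespring isometry $V_0:A^nJ\to A^nW$ of $\Lambda$, and let $V=\Pi V_0$. The map $\mathrm{Tr}_WV(\cdot)V^\dagger$ has Choi operator at most $\lambda\mathbb 1$. That operator and $\mathrm{Tr}_{A^n}VV^\dagger$ are complementary marginals of one vector. Hence
$$\mathrm{Tr}_{A^n}VV^\dagger\le\lambda\mathbb 1 .\tag{8}$$

*Step 2: good sequences.* Purify $\eta_x$ to $|\eta_x\rangle^{JJ'}$ and define
$$|w_x\rangle=(\langle\psi_x|\otimes\mathbb 1)\,V|\psi_x\rangle|\eta_x\rangle\in W\otimes J'.$$
Replacing $V$ by $V_0$ changes this vector by at most $\|(\mathbb 1-\Pi)|\psi_x\rangle\|$, whose mean square is at most $\epsilon$. So for large $n$,
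$$\sum_xp(x)\|w_x\|^2\ge(\sqrt F-\sqrt\epsilon)^2\ge F/2 .$$
Call $x$ *good* if $\|w_x\|^2\ge F/4$ and $\|(\mathbb 1-\Pi_0)|\psi_x\rangle\|^2\le\sqrt\epsilon$. Since $\|w_x\|\le1$, the first condition has probability at least $F/4$. By Markov's inequality the second fails with probability at most $\sqrt\epsilon\le F/8$.

Let $\mu$ be $p^n$ conditioned on being good, so that $D(\mu\|p^n)\le\log(8/F)=o(n)$. Let $|\hat w_x\rangle$ be the normalisation of $|w_x\rangle$, and let $\theta_x$ be its marginal on $W$.

*Step 3: restoring the signal.* The operator
$$H_x=\sum_{i=1}^n(\mathbb 1-\psi_{x_i})^{A_i}$$
has spectrum in $\{0,\dots,n\}$, and its kernel is spanned by $|\psi_x\rangle$. By (4), the operator $L_x=q(H_x)$ satisfies $\|L_x-\psi_x\|\le\epsilon$.

Let $\mathcal P$ be the set of tensor products of Weyl unitaries acting nontrivially on at most $\deg q=o(n)$ sites. This set does not depend on $x$, and $|\mathcal P|=2^{o(n)}$. We can expand
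$$L_x=\sum_{P\in\mathcal P}c_x(P)P,\qquad\sum_P|c_x(P)|^2=d^{-n}\mathrm{Tr}\,L_x^2\le4 .$$
Regard the coefficients as a vector $|c_x\rangle\in\mathbb C^{\mathcal P}$.

Define $\Gamma_x|\phi\rangle=L_xV|\phi\rangle|\eta_x\rangle$. Then $\|\Gamma_x\|\le2$, and $\Gamma_x|\psi_x\rangle$ is within $\epsilon$ of $|\psi_x\rangle|w_x\rangle$. Apply $\Gamma_x$ to $A^n$ repeatedly, with fresh systems $WJ'$ each time. By induction, $\Gamma_x^k|\psi_x\rangle$ is within $2^k\epsilon$ of $|\psi_x\rangle|w_x\rangle^{\otimes k}$. For good $x$ it follows that
$$\big\|\Gamma_x^k\Pi_0|\psi_x\rangle-|\psi_x\rangle|w_x\rangle^{\otimes k}\big\|\le2^{k+1}\epsilon^{1/4}=2^{k+1}(F/n)^k=o(\|w_x\|^k).$$

Thus the vectors $\Gamma_x|\psi_x\rangle$ and $\Gamma_x^k\Pi_0|\psi_x\rangle$ have norm at least $2^{-o(n)}$. Their normalisations are within $o(1)$ of $|\psi_x\rangle|\hat w_x\rangle$ and $|\psi_x\rangle|\hat w_x\rangle^{\otimes k}$, respectively. All these estimates are uniform over good $x$.

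*Step 4: proof of (6).* Define $G:\mathbb C^{\mathcal P}\otimes A^nJ\to A^nW$ by $G=\sum_P\langle P|\otimes PV$. By (8),
$$\mathrm{Tr}_{A^n}GG^\dagger=\sum_P\mathrm{Tr}_{A^n}PVV^\dagger P^\dagger\le|\mathcal P|\lambda\mathbb 1 .$$
The marginal on $A^nW$ of the normalised vector $\Gamma_x|\psi_x\rangle$ is $G\zeta_xG^\dagger$, where
$$\zeta_x=\frac{|c_x\rangle\langle c_x|\otimes\psi_x\otimes\eta_x}{\|\Gamma_x|\psi_x\rangle\|^2},\qquad\mathrm{Tr}\,\zeta_x\le2^{o(n)} .$$
By Lemma 4, the $\mu$-average of these marginals has conditional entropy at most $\log\lambda+o(n)\le n(2Q-S)+o(n)$. This average is within $o(1)$ of $\tau^{A^nW_1}$, so (1) gives (6).

*Step 5: proof of (7).* Let $G_k:(\mathbb C^{\mathcal P})^{\otimes k}\otimes A^nJ^k\to A^nW^k$ be the $k$-fold composition of $G$ along $A^n$. Its $|\mathcal P|^k$ blocks $P_kV\cdots P_1V$ are contractions.

Before normalisation, the marginal on $A^nW^k$ of $\Gamma_x^k\Pi_0|\psi_x\rangle$ is
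$$G_k\big(|c_x\rangle\langle c_x|^{\otimes k}\otimes\Pi_0\psi_x\Pi_0\otimes\eta_x^{\otimes k}\big)G_k^\dagger .$$
By (5), the normalised marginals are all dominated by a single operator
$$\Xi=2^{nR+o(n)}\,G_k(\mathbb 1\otimes\Pi_0\otimes\eta)G_k^\dagger,\qquad\mathrm{Tr}\,\Xi\le2^{n(R+S)+o(n)} .$$
Each of them has relative entropy at most $\log\mathrm{Tr}\,\Xi$ with respect to $\Xi/\mathrm{Tr}\,\Xi$. Their Holevo information is therefore at most $\log\mathrm{Tr}\,\Xi$. The corresponding classical-quantum state is within $o(1)$ of $\tau$, so (1) with $B=X^n$ gives (7). ∎

We next pass to a single letter.

**Lemma 6.** *Let $\tau=\sum_{x^n}\mu(x^n)|x^n\rangle\langle x^n|\otimes\psi_{x^n}\otimes\theta_{x^n}^W$ with $D(\mu\|p^n)=o(n)$. Choose $i\in\{1,\dots,n\}$ uniformly and independently, and put $X=X_i$, $A=A_i$, $Z=(i,X^{<i})$. Then the distribution $\bar p$ of $X$ tends to $p$, and*
$$nS(A|ZW)\le S(A^n|W),\qquad nI(X:ZW|A)\le I(X^n:A^nW)-nS(\rho)+o(n).$$

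*Proof.* We have $nD(\bar p\|p)\le D(\mu\|p^n)$, so $\bar p\to p$. Consequently
$$S(X^n)=-D(\mu\|p^n)-n\sum_x\bar p(x)\log p(x)=nS(X)+o(n).$$
Since $A^{<i}$ can be prepared from $X^{<i}$, data processing gives
$$S(A^n|W)=\sum_iS(A_i|A^{<i}W)\ge\sum_iS(A_i|X^{<i}W)=nS(A|ZW).$$
The signal states are pure, and $S(X^n|W)=nS(X|ZW)$ by the chain rule. Hence
$$\begin{aligned}I(X^n:A^nW)&=S(X^n)-S(X^n|W)+S(A^n|W)\\&\ge n\big(S(X)-S(X|ZW)+S(A|ZW)\big)-o(n)\\&=nI(X:AZW)-o(n).\end{aligned}$$
Finally, subtract $nI(X:A)=nS(\rho)+o(n)$. ∎

The last lemma is a case of the information-theoretic de Finetti argument of Brandão and Harrow [18]. We apply it after passing to a single letter, so that its error does not depend on $n$.

**Lemma 7.** *Let $X$ and $Z$ be classical, with $|\mathcal X|=m$. Let a state on $XZW_1\cdots W_k$, $k\ge2$, be invariant under permutations of the $W_j$. Then some measurement on $ZW_2\cdots W_k$, whose outcome $U$ includes $Z$, satisfies $I(X:W_1|U)\le\gamma_k$. Here $\gamma_k$ depends only on $m$ and $k$, and tends to $0$ as $k\to\infty$.*

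*Proof.* Start with $U_0=Z$. Suppose that $U_l$ has been obtained from $ZW_2\cdots W_{l+1}$, where $l\le k-2$. Conditioned on its value, $XW_1$ and $XW_{l+2}$ are described by the same ensemble $\{r_x,\beta_x\}$. Let $\bar\beta$ be its average, and put
$$s_x=\tfrac12\|\beta_x-\bar\beta\|_1,\qquad t_l=\sum_xr_xs_x .$$
Some $x$ has $r_xs_x^2\ge t_l^2/m$. On $W_{l+2}$, perform the optimal binary measurement for distinguishing this $\beta_x$ from $\bar\beta$. Append the outcome to $U_l$ to obtain $U_{l+1}$.

By Pinsker's inequality, the outcome carries at least $2t_l^2/m$ nats of information about $X$. By the chain rule, the $k-1$ outcomes together carry at most $\ln m$ nats on average. So for some $l$,
$$\mathbb E\,t_l\le t:=\min\Big\{1,\sqrt{\tfrac{m\ln m}{2(k-1)}}\Big\}.$$
Take $U=U_l$. The state on $XUW_1$ is within trace distance $t$ of a state with the same $XU$ marginal in which $X$ and $W_1$ are independent given $U$. By (1), we can take $\gamma_k=2t\log m+g(t)$. ∎

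*Proof of the converse part of Theorem 3.* Suppose that no $c>0$ as in the theorem exists for the pair $(R,Q)$. Then for infinitely many $n$ there are codes with these rates and $F\ge2^{-o(n)}$. We show that $(R,Q)$ lies in the relevant region.

Let $k$ be such that (5) holds. Take $\tau$ from Lemma 5, and apply Lemma 6 once to $W_1$ and once to $W^k$. This gives
$$S(A|ZW_1)\le2Q-S(\rho)+o(1),\qquad I(X:ZW^k|A)\le R+o(1).\tag{9}$$
Keep the conditional states of $ZW^k$ given $X$, and replace $\bar p$ by $p$. By (1), both quantities in (9) change by $o(1)$, whatever the dimension of $ZW^k$. The permutation symmetry is also preserved.

For quantum advice, (5) holds with $k=1$ by (2). The choice $U=ZW_1$ shows that $(R,Q)\in\mathcal R_q$.

For classical advice, (5) holds for every $k$, because $\eta_{x^n}^{\otimes k}$ is still one of at most $2^{nR}$ orthogonal pure states. Take the classical $U$ of Lemma 7. Data processing gives $I(X:U|A)\le R+o(1)$. Moreover,
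$$S(A|U)=S(A|UW_1)+I(A:W_1|U)\le S(A|ZW_1)+\gamma_k,$$
because $U$ includes $Z$ and $A$ is prepared from $X$. Thus $(R,Q+\gamma_k/2)\in\mathcal R_c$. Letting $k\to\infty$ completes the proof. ∎

## IV. Complete rate region

We now also count the entanglement between Alice and Bob.

**Theorem 8.** *With classical advice, a triple $(R,Q,E)$ of nonnegative rates is achievable if and only if*
$$Q\ge Q_c(R),\qquad Q+E\ge S(A).$$
*With quantum advice the same holds with $Q_q$ in place of $Q_c$. Outside these regions the fidelity decays exponentially.*

*Proof.* The first condition is necessary by Theorem 3. Bob decodes from a system $MB_0$ of dimension $2^{n(Q+E)}$, so every code yields an unassisted visible code of rate $Q+E$. The fidelity of such codes decays exponentially when $Q+E<S(A)$ [19].

For achievability, start from (3), where $Q_U+E_U=S(A)$. Each additional qubit can distribute one ebit. This gives all triples with $Q\ge Q_U$ and $Q+E\ge S(A)$, and limits give the rest. ∎

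## V. An exponential separation

Let $x$ be uniform on $\{\pm1\}^d$, and let
$$|\psi_x\rangle=\frac1{\sqrt d}\sum_{j=1}^dx_j|j\rangle .$$
Then $S(A)=\log d$. The *saving* of a scheme is $\log d-Q$. Visible compression saves $\frac12\log d$.

**Theorem 9.** *For this source with $d\ge1024$, the following hold.*

1. *For classical advice of rate $0\le R\le d$,*
$$\frac{\log d}{2d}\,R\ \le\ \log d-Q_c(R)\ \le\ \frac{64\ln d}{d}\,R .$$
2. *Advice consisting of $k$ further copies of each signal, that is $k\log d$ qubits, saves at least $\frac12\log\frac{(k+1)d}{d+k}$. One copy saves at least $\frac12$.*
3. *Any advice satisfying (2) saves at most $\frac12\log(R+3)+1$.*

*Proof.* 1. For the lower bound, let $U$ equal $X$ with probability $R/d$ and be an erasure otherwise. Then $I(X:U|A)\le R$ and $I(A:U)=\frac Rd\log d$.

For the upper bound, put $\gamma=64\ln d/d\le\frac12$. We claim that every distribution $\nu$ on $\{\pm1\}^d$ satisfies
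$$D\Big(\sum_x\nu(x)\psi_x\,\Big\|\,\mathbb 1/d\Big)\le\gamma\,D(\nu\|p).\tag{10}$$
Averaging (10) over the values of a classical $U$ gives $I(A:U)\le\gamma I(X:U)$. Hence $I(A:U)\le\frac{\gamma}{1-\gamma}I(X:U|A)\le2\gamma R$, as required.

We prove (10) in nats. The matrix $\Sigma=\mathbb E_\nu\,xx^T$ has unit diagonal and eigenvalues $\lambda_j\in[0,d]$. Put $b_j=\min\{\lambda_j-1,1\}$. The expression $\lambda\ln\lambda-\lambda+1$ is at most $(\lambda-1)^2$ for all $\lambda\geq0$, and at most $(\lambda-1)\ln d$ for $2\le\lambda\le d$. So the left side of (10) is
$$\frac1d\sum_j(\lambda_j\ln\lambda_j-\lambda_j+1)\le\frac{\ln d}d\sum_jb_j(\lambda_j-1).\tag{11}$$

Let $B$ have the eigenvectors of $\Sigma$ and eigenvalues $b_j/32$. Let $B'$ be its off-diagonal part, so that $\|B'\|\le\frac1{16}$ and $\|B'\|_2\le\|B\|_2$.

For independent uniform sign vectors $x,x'$ and convex $f$, the decoupling inequality [20, Thm. 6.1.1] states that $\mathbb Ef(x^TB'x)\le\mathbb Ef(4x^TB'x')$. We combine it with two uses of $\cosh s\le e^{s^2/2}$. With $z$ a standard Gaussian vector,
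$$\mathbb E_p\,e^{x^TB'x}\le\mathbb E\,e^{8|B'x|^2}=\mathbb E\,e^{4z^TB'x}\le\mathbb E\,e^{8|B'z|^2}=\det(\mathbb 1-16B'^2)^{-1/2}\le e^{16\|B\|_2^2}.$$
Also $\mathbb E_\nu\,x^TB'x=\mathrm{Tr}\,B(\Sigma-\mathbb 1)$. The variational formula for relative entropy, together with $b_j^2\le b_j(\lambda_j-1)$, now gives
$$D(\nu\|p)\ge\frac1{32}\sum_jb_j(\lambda_j-1)-\frac1{64}\sum_jb_j^2\ge\frac1{64}\sum_jb_j(\lambda_j-1).$$
With (11), this proves (10).

2. By (3), the saving is $\frac12I(A:U)$ with $u_x=\psi_x^{\otimes k}$. Let $j_1,j_2,\dots$ be independent and uniform in $\{1,\dots,d\}$, and let $s_k=e_{j_1}+\dots+e_{j_k}\in\mathbb F_2^d$.

The sign of $|j_1\cdots j_k\rangle$ in $|\psi_x\rangle^{\otimes k}$ depends only on $s_k$. Averaging over $x$ removes all coherence between different values of $s_k$, so the average of $\psi_x^{\otimes k}$ has entropy $H(s_k)$. Therefore
$$I(A:U)=\log d+H(s_k)-H(s_{k+1})=H(j_{k+1}|s_{k+1}).$$
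For $k=1$ this equals $1-\frac1d+\frac{\log d}d\ge1$.

In general, condition further on the multiset $\{j_1,\dots,j_{k+1}\}$. Then $j_{k+1}$ follows the empirical distribution, whose expected collision probability is $\frac{d+k}{(k+1)d}$. Entropy is at least collision entropy, and Jensen's inequality gives the claim.

3. Let $U$ be any auxiliary system with $I(X:U|A)\le R$, and put $I=I(A:U)$. Let $A^t$ hold $t$ copies of the same signal $\psi_x$. The purity of their average state is
$$\mathbb E\,\langle\psi_x|\psi_{x'}\rangle^{2t}\le(2t-1)!!\,d^{-t}\le(t/d)^t .$$
By data processing and strong subadditivity,
$$t\log\frac dt\le S(A^t)\le I(X:U)+tS(A|U)\le R+I+t(\log d-I).$$
Thus $(t-1)I\le t\log t+R$. Choosing $t=\lceil R\rceil+2$ gives $I\le\log(R+3)+2$. This bound is continuous in $R$, so it holds on the closure $\mathcal R_q$, and the converse of Theorem 3 applies. ∎

Saving half a qubit per signal therefore takes at least $d/(128\ln d)$ bits of classical advice, while $\log d$ qubits suffice. To obtain a fixed fraction $\alpha\in(0,1)$ of the visible saving, the necessary and sufficient amount of advice is $\Theta(d)$ bits, or $d^{\alpha+o(1)}$ qubits.

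## VI. Discussion

The exponential converse also shows that a weaker error criterion does not lower the rates.

**Corollary 10.** *The optimal rates in Theorems 3 and 8 are unchanged if only the average fidelity per letter is required to tend to $1$.*

*Proof.* Let that fidelity be $1-\delta$ with $0<\delta=o(1)$; the case $\delta=0$ is immediate. The operator $H_{x^n}$ of Lemma 5 has mean $n\delta$ on Bob's output.

Let Bob replace each letter by the maximally mixed state with probability $\delta$. The adjoint of this channel maps $\psi_{x^n}$ to an operator that is at least $(1-\delta)^n(\delta/d)^{H_{x^n}}$. By Jensen's inequality, the new code has
$$F\ge(1-\delta)^n(\delta/d)^{n\delta}=2^{-o(n)}.$$
So its rates lie in the region of Theorem 8. ∎

Barnum, Hayden, Jozsa and Winter [10] studied blind compression with a free classical channel in place of entanglement. In that setting the separation disappears.

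**Theorem 11.** *Suppose Alice and Bob share no entanglement, but Alice may send Bob an arbitrary classical message. Then the optimal quantum rate with $F\to1$ is $S(A)-\mathsf D(R)$, for both classical and quantum advice of rate $R$.*

*Proof.* For achievability, Alice obtains a classical $U^n$ as in Theorem 3 and sends it to Bob. She applies Schumacher compression separately to the letters belonging to each value of $U$, at total rate $S(A|U)$.

For the converse, let $K$ be her classical message. Let $\tau$ be the final state on $X^n\hat A^nK$ with Bob's output replaced by $\psi_{x^n}$. This replacement changes the state by $o(1)$. The Holevo bound, data processing, (1) and (2) give
$$nQ\ge I(X^n:M|K)\ge S(A^n|K)_\tau-o(n),$$
$$I(X^n:A^nK)_\tau\le I(X^n:A^nJ)+o(n)\le n(S(A)+R)+o(n).$$
Apply Lemma 6 with $\mu=p^n$ and $W=K$, and take the classical auxiliary system $U=ZK$. ∎

Khanian and Winter observed that for a blind source, entanglement saves exactly half of what a free classical channel saves. Theorems 3 and 11 show that this relation survives classical advice of any rate. By Theorem 9 it fails for quantum advice, where entanglement can be the more valuable resource by an unbounded factor.

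Three questions remain open. First, we have no bound on the dimension of $U$ in $\mathcal R_q$. Second, for a helper who sends qubits but shares no entanglement with Alice, $Q_q(R)$ is a lower bound, and we do not know whether it is always attained. Third, one can give Alice both advice and the fixed quantum side information $\sigma_x^C$ of [2]. The other letters of $C^n$ then enter the natural auxiliary system. They cannot be copied, so Lemma 7 no longer makes that system classical.
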